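# The Limits of Block Preconditioning in Mini-Batch Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much block preconditioning can achieve in mini-batch mean-field variational inference. Lyu, Yu, Ma and Shi (2026) prove an $O(1/T)$ bound on a block-weighted gradient norm for their method P²D-VI, assuming block-wise Lipschitz gradients and strongly convex local problems. We determine the minimax complexity of this problem class up to absolute constants, for every sample size $n\ge2$, every number of blocks, and all weights and curvature constants. The lower bound covers all randomized algorithms, including those with exact local solves and adaptively chosen penalty matrices. A variance-reduced method that treats the blocks in three tiers attains it. The resulting formula shows that local variables couple the blocks in a way that no preconditioner removes. Two blocks that each need $O(\sqrt n/\varepsilon^2)$ sample visits can together need $\Omega(n^{2/3}/\varepsilon^2)$, and this gap is the largest possible. We also show that the block constants combine through a weak-$\ell_2$ norm, by an inequality with sharp constant $\sqrt{2\pi}$.

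## 1 Introduction

Mean-field variational inference (MFVI) fits a factorized approximation to a posterior distribution. In a hierarchical model with $n$ observations, it minimizes an average of terms $f_i(\phi_i,\lambda)$. The local parameter $\phi_i$ belongs to one observation, while the global parameter $\lambda$ is shared (Hoffman et al., 2013). Typically $\lambda$ consists of blocks, such as means and log-variances, with very different curvatures.

Lyu et al. (2026) handle this heterogeneity with P²D-VI, a mini-batch primal–dual method that gives block $j$ its own step size $\eta_j$. They bound the weighted gradient norm $\sum_j\eta_j\|\nabla_jf\|^2$ by $O(1/T)$, under conditions that require $\sum_j\eta_j^2L_j^2$ to be small. Here $L_j$ is the Lipschitz constant of the $j$-th partial gradient. We ask for which weights, and at what cost, any algorithm can give such a guarantee. Two questions arise.

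The first concerns *aggregation*. The natural weights $1/L_j$ make the sum of squares equal to the number of blocks $B$. We show that the correct quantity is a weak-$\ell_2$ norm, which can stay bounded as $B$ grows.

The second concerns *coupling*. One hopes that a good preconditioner makes a problem about as easy as its hardest block. This fails when local variables are present. Minimizing over $\phi_i$ creates sample-specific negative curvature, through which a move in one block perturbs the gradient of another. We show that no algorithm can track this perturbation cheaply.

Our contributions are as follows.

- We prove a lower bound for all randomized algorithms under the assumptions of Lyu et al., and give an algorithm that matches it up to an absolute constant (Theorem 4.4). No logarithmic factor or factor of $B$ is lost.
- We determine the worst-case price of optimizing two groups of blocks jointly. It is $\Theta(\min\{\kappa^{1/8},n^{1/6}\})$, where $\kappa$ is the squared condition number of the local problems (Theorem 4.5).
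- We prove a sharp inequality for symmetric matrices with bounded block rows, which identifies the right scale for block step sizes (Theorem 4.3).

**Table 1.** Coefficient of $\Delta/\varepsilon^2$ in the number of sample visits. The notation is defined in Section 3. The first row is derived in Section 5, and the next two follow from Lemma A.1.

| Result | Coefficient | Blocks | Local variables |
|---|---|---|---|
| Guarantee for P²D-VI (Lyu et al., 2026) | $n\sqrt\kappa\,(\sum_jw_j^2L_j^2)^{1/2}$ at best | ✓ | ✓ |
| Preconditioned gradient descent | $O(n\alpha)$ | ✓ | ✓ |
| Preconditioned PAGE (Li et al., 2021) | $O(\sqrt n(\alpha+\beta))$ | ✓ | ✓ |
| Lower bound of Peng et al. (2026a) | $\Omega(\sqrt nL)$ | × | × |
| **This paper**, $n\ge\kappa$ | $\Theta(\sqrt{n(\alpha^2+\beta\gamma)})$ | ✓ | ✓ |
| **This paper**, all $n\ge2$ | $\Theta(\sqrt n\,\alpha+\Gamma)$ | ✓ | ✓ |

## 2 Related Works

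**Stochastic variational inference and primal–dual algorithms.** Stochastic variational inference (Hoffman et al., 2013) alternates exact local solves with noisy global steps. P²D-VI instead solves a penalized joint problem and stores one dual variable per sample, in the manner of FedDyn (Acar et al., 2021). Our oracle model includes both kinds of local solve.

**Lower bounds.** Gated chains are due to Carmon et al. (2020), and Woodworth and Srebro (2016) hide chain directions from randomized methods with proximal access. Fang et al. (2018) and Zhou and Gu (2019) treat nonconvex finite sums. The closest result is by Peng et al. (2026a), who prove $\Omega(n+\sqrt nL\Delta/\varepsilon^2)$ for individually $L$-smooth components. They spread each hidden stage over all samples, and we use that idea too. Our chain alternates between two directions in block space and passes its links through the local variables. Peng et al. (2026b) study minimax problems, where the inner variable is shared and maximized. These works do not consider block-wise constants for the outer variable.

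**Variance reduction.** Our algorithm uses the recursive estimator of SARAH and PAGE (Nguyen et al., 2017; Li et al., 2021). The geometric mean of upper and lower curvature is known to control the variance when the sum is convex (Allen-Zhu, 2018). Condat and Richtárik (2025) exploit one-sided curvature in PAGE by placing the squared norm of the estimator in a Lyapunov function. We use a thresholded version of that term, with the opposite sign, on a subset of the blocks.

**Preconditioned algorithms.** A coordinate version of Assumption 4.1 appears in Crawshaw et al. (2022). Jiang et al. (2024) show that a different, diagonal, smoothness assumption gives no worst-case gain in the Euclidean norm. Theorem 4.3 is a relative of Hilbert's inequality, and its proof uses the classical weighted Cauchy–Schwarz method (Hardy et al., 1952).

## 3 Methods

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The global parameter has blocks $\lambda_1,\dots,\lambda_B$ of arbitrary finite dimensions. Fix weights $w_1,\dots,w_B>0$ and put $\|g\|_w^2=\sum_jw_j\|g_j\|^2$.

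For $S\subseteq[B]$, the vector $g_S$ is $g$ with all other blocks set to zero, and $A_{SS}$ is the corresponding principal submatrix of $A$. We write $L(S)=(\sum_{j\in S}L_j^2)^{1/2}$. All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 3.2 Preliminary

The MFVI objective and its reduced form are
$$f(\phi,\lambda)=\frac1n\sum_{i=1}^nf_i(\phi_i,\lambda),\qquad F_i(\lambda)=\min_{\phi_i}f_i(\phi_i,\lambda),\qquad F=\frac1n\sum_{i=1}^nF_i .$$
We assume $n\ge2$ and $F(0)-\inf F\le\Delta$. A point is *$\varepsilon$-stationary* if $\|\nabla F(\lambda)\|_w\le\varepsilon$. The constants $L_j$, $L_\phi$ and $\mu\le L_\phi$ are those of Assumptions 4.1 and 4.2, and $\kappa=L_\phi^2/\mu^2$.

**Oracle model.** In one *visit*, an algorithm chooses a sample $i$ and makes up to $m_0$ adaptive calls, where $m_0\ge4$ is any fixed integer. A call returns one of the following:

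1. the value and gradient of $f_i$ at a chosen point;
2. the minimizer of $f_i(\cdot,\lambda)$ at a chosen $\lambda$;
3. the minimizer of $f_i(\phi_i,\lambda)+\langle\nu,\lambda-\lambda_0\rangle+\frac12(\lambda-\lambda_0)^\top D(\lambda-\lambda_0)$, for any $\nu$, $\lambda_0$ and matrix $D$ that make this subproblem strongly convex.

The third call contains Oracles I and II of Lyu et al. at the step sizes their nonconvex theory allows (Appendix A).

**Remark 3.1.** Lyu et al. measure $\nabla_\lambda f$ at the stored local variables. For general algorithms some local accuracy must be required, since otherwise $\phi$ could be frozen. With $\beta$ as defined below, Appendix A shows that
$$\|\nabla_\lambda f(\phi,\lambda)-\nabla F(\lambda)\|_w^2\le\frac{\beta}{\mu n}\sum_i\|\nabla_{\phi_i}f_i(\phi_i,\lambda)\|^2 .\tag{1}$$
Our lower bound therefore also applies to finding a pair for which $\|\nabla_\lambda f\|_w^2$ and the right side of (1) are both at most $\varepsilon^2/4$.

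**Complexity parameters.** A *profile* is a vector $a\in\mathbb R^B_{\ge0}$, viewed as a direction in block space. Define
$$p(a)=\|a\|\max_j\frac{a_j}{L_j},\qquad\mathcal A=\{a:p(a)\le1\},\qquad\mathcal C=\{a:\ \sqrt\mu\,a_j\le L_j\ \forall j,\ \ \sqrt\mu\,\|a\|\le L_\phi\}.$$
For $a\in\mathcal A$, the curvature $aa^\top$ can occur directly in $f_i$. For $a\in\mathcal C$, negative curvature of that order can arise by eliminating $\phi_i$. Put
$$\alpha=\max_{a\in\mathcal A}\|a\|_w^2,\qquad\beta=\max_{a\in\mathcal C}\|a\|_w^2,\qquad\gamma=\max_{a\in\mathcal A\cap\mathcal C}\|a\|_w^2,$$
$$\Gamma(c)=\min\Big\{\frac{n\|c\|_w^2}{p(c)},\ \sqrt{n\gamma}\,\|c\|_w\Big\},\qquad\Gamma=\max_{c\in\mathcal C\setminus\{0\}}\Gamma(c),\qquad Q=\sqrt n\,\alpha+\Gamma .$$
When $n\ge\kappa$, this simplifies to $\Gamma=\sqrt{n\beta\gamma}$. Also, $\alpha$ is within a factor $\sqrt{2\pi}$ of the weak-$\ell_2$ norm
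$$W=\max_{t>0}\ t\,L(\{j:w_j\ge t\}).$$
Both facts are in Lemma A.2. A subscript $S$ on any of these parameters means that it is computed from the blocks in $S$ alone.

### 3.3 Algorithms

Group the blocks into classes $I_k=\{j:2^k\le w_j<2^{k+1}\}$ for $k\in\mathbb Z$, and give class $k$ the score $2^kL(I_k)$. The classes form three tiers:

- $U$ consists of the classes with score at most $2\Gamma/n$;
- $M$ consists of those with score in $(2\Gamma/n,\,2\gamma]$;
- $X$ consists of those with score above $2\gamma$.

This is a partition, because $\Gamma\le n\gamma$ by Lemma A.2. Let $J=M\cup X$.

The algorithm works in the coordinates $z_j=\lambda_j/\sqrt{w_j}$, in which the weighted gradient norm is Euclidean. A local solve followed by a gradient call gives $\nabla F_i$.

> **Algorithm 1** (three-tier variance reduction)
>
> **Initialize:** $h=1/(100Q)$, $z=0$, $g=\nabla_JF(0)$.
>
> **Repeat:** with probability $1/n$ take a full step, and otherwise take a sample step.
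>
> - *Full step.* Compute $\nabla F(z)$, and return $z$ if its norm is at most $\varepsilon$. Set $z\leftarrow z-nh\nabla_UF(z)$, then $g\leftarrow\nabla_JF(z)$.
> - *Sample step.* Set $d=g_M$ if $\|g_M\|>\varepsilon/2$, and $d=g_X$ otherwise. Draw $i\in[n]$ uniformly. Set $g\leftarrow g+\nabla_JF_i(z-hd)-\nabla_JF_i(z)$, then $z\leftarrow z-hd$.

The gradient of tier $U$ is never tracked, since its small upper curvature allows one long step per pass. Tier $M$ has priority over tier $X$. This ordering makes the negative curvature met along the path telescope.

## 4 Theoretical Analysis

We use Assumptions 4.2 and 4.5 of Lyu et al., restated here for twice continuously differentiable $f_i$.

**Assumption 4.1 (Block-wise smoothness).** For every $i$, the map $\nabla_{\phi_i}f_i$ is $L_\phi$-Lipschitz and each $\nabla_{\lambda_j}f_i$ is $L_j$-Lipschitz, as functions of the whole pair $(\phi_i,\lambda)$. Equivalently, the corresponding block rows of $\nabla^2f_i$ have norms at most $L_\phi$ and $L_j$.

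**Assumption 4.2 (Local strong convexity).** For every $i$, $\nabla^2_{\phi_i\phi_i}f_i\succeq\mu I$ everywhere.

Our first result describes how the block constants combine.

**Theorem 4.3.** *Let $A$ be a symmetric matrix whose $j$-th block row has norm at most $L_j$. Then for all $x$,*
$$|x^\top Ax|\le\sqrt{2\pi}\,W\sum_j\frac{\|x_j\|^2}{w_j}.$$
*No constant smaller than $\sqrt{2\pi}$ works for all $B$, $L$ and $w$.*

Our main result identifies the complexity of the class.

**Theorem 4.4.** *Consider the problems satisfying Assumptions 4.1 and 4.2 with $F(0)-\inf F\le\Delta$.*

*(i) (Lower bound.) Let $\varepsilon^2\le\alpha\Delta$. Suppose a randomized algorithm makes at most $N$ visits and, on every such problem, returns an $\varepsilon$-stationary point with probability at least $2/3$. Then*
$$N=\Omega\big(n+Q\Delta/\varepsilon^2\big).$$
*The constant does not depend on $m_0$.*

*(ii) (Upper bound.) Algorithm 1 returns an $\varepsilon$-stationary point after at most $4n+24000\,Q\Delta/\varepsilon^2$ visits in expectation.*

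By Markov's inequality the two parts match. The restriction on $\varepsilon$ is necessary up to a constant, since the origin is already $\varepsilon$-stationary when $\varepsilon^2\ge6\alpha\Delta$.

In the term $\sqrt{n\beta\gamma}$, the two factors may come from different blocks. The next result measures this effect. Note that $Q_S$ governs the problem in which the blocks outside $S$ are frozen.

**Theorem 4.5.** *For every split of $[B]$ into nonempty sets $S$ and $S^c$,*
$$Q\le6\min\{\kappa^{1/8},n^{1/6}\}\,\max\{Q_S,Q_{S^c}\}.$$
*Conversely, for all $n\ge2$ and $\kappa\ge1$ there are constants and weights for two blocks such that*
$$Q_{\{1\}},\,Q_{\{2\}}\le2\sqrt n\qquad\text{and}\qquad Q\ge\sqrt n\,\min\{\kappa^{1/8},n^{1/6}\}.$$

The hard instance is a chain that alternates between two profiles, $a\in\mathcal A\cap\mathcal C$ and $c\in\mathcal C$. A move along $a$ shifts every local solution. Each shifted solution creates a small gradient along $c$, in a coordinate that only its own sample can reveal. The next link opens only after a constant fraction of these $n$ coordinates have been found. All proofs are in Appendix B.

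## 5 Examples

**Two easy blocks that are hard together.** Let $K=\min\{\sqrt\kappa,n^{2/3}\}$ and take
$$\mu=1,\quad L_\phi=\sqrt\kappa,\quad(L_1,L_2)=(1,K),\quad(w_1,w_2)=(1,K^{-3/2}).$$
Block 1 alone has $\alpha=\beta=\gamma=1$. Block 2 alone has $\alpha=\gamma=K^{-1/2}$ and $\beta=K^{1/2}$. Since $\Gamma\le\sqrt{n\beta\gamma}$, each block alone has $Q\le2\sqrt n$.

Jointly, the profile $(1,0)$ gives $\gamma\ge1$. The profile $c=(0,K)\in\mathcal C$ has $p(c)=K$ and $\|c\|_w^2=\sqrt K$. Hence
$$Q\ge\min\{nK^{-1/2},\ \sqrt n\,K^{1/4}\}=\sqrt n\,K^{1/4}.\tag{2}$$
For $\kappa\ge n^{4/3}$ this equals $n^{2/3}$.

**Upper and lower curvature do not determine the complexity.** Change the first block to $L_1=K^{-1/2}$ and $w_1=K^{1/2}$. As before, $\alpha=\Theta(1)$ and $\beta=\Theta(\sqrt K)$. Now, however, $\gamma\le2K^{-1/2}$, so $Q=\Theta(\sqrt n)$. The first block acts too weakly on the local variables to disturb the second.

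**Euclidean stationarity.** Let $w_j=1$ and $\Lambda=L([B])$. Profiles proportional to $(L_j)$ are optimal. They give $\alpha=\Lambda$, $\beta=\min\{\Lambda,L_\phi\}^2/\mu$ and $\gamma=\min\{\alpha,\beta\}$, so
$$Q=\Theta\big(\min\{n\Lambda,\ \sqrt{n\Lambda(\Lambda+\beta)}\}\big).$$
This is the value for a single block with constant $\Lambda$. In this norm, knowing the individual $L_j$ brings no worst-case gain.

**Block step sizes.** Sort $L_1\le\dots\le L_B$ and let $w_j=(L_1^2+\dots+L_j^2)^{-1/2}$. Then $W=1$. In every block, this choice is at least as large as both $1/\Lambda$ and $1/(\sqrt BL_j)$, which are the two natural solutions of $\sum_jw_j^2L_j^2=1$. For $L_j=2^j$ it has $\sum_jw_j^2L_j^2\ge3B/4$. Thus the $\ell_2$ norm can overstate the curvature by a factor of order $\sqrt B$.

**Comparison with P²D-VI.** With batch size $m$ and step sizes $\eta_j=sw_j$, the bound of Lyu et al. reaches $\varepsilon^2$ after no fewer than $m\Delta/(s\varepsilon^2)$ visits. The second step-size condition in their appendix implies
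$$16(1+\kappa)\sum_j\eta_j^2L_j^2<(m/n)^2 .$$
This gives the first row of Table 1. By Lemma A.2, $Q\le2\sqrt n\,\kappa^{1/4}(\sum_jw_j^2L_j^2)^{1/2}$. So the optimal coefficient is always smaller by a factor $\Omega(\sqrt n\,\kappa^{1/4})$, and the previous example gains a further $\sqrt B$.

## 6 Conclusion and Discussion

We have determined the cost of every weighted stationarity guarantee of the kind proved for P²D-VI. The lower bound concerns the class defined by the two assumptions. Its instances are high-dimensional and are not evidence lower bounds of a particular model, so specific models may admit faster methods. The upper bound assumes known constants and exact local solves.

---

Appendix A records the facts used in Section 3. Appendix B proves the three theorems. The proof of Theorem 4.3 uses no other result.

## A Proofs for Section 3 (Methods)

**Lemma A.1.** *In the coordinates $z$, we have $\nabla^2F_i=A_i-P_i$, where for every $S\subseteq[B]$,*
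$$\|(A_i)_{SS}\|\le\sqrt{2\pi}\,W_S,\qquad0\preceq(P_i)_{SS}\preceq\beta_SI .$$

*Proof.* Let $C=\nabla^2_{\phi_i\lambda}f_i$, with column blocks $C_j$. By the implicit function theorem, the Hessian of $F_i$ in $\lambda$ is the Schur complement
$$\nabla^2_{\lambda\lambda}f_i-C^\top(\nabla^2_{\phi_i\phi_i}f_i)^{-1}C,\tag{3}$$
evaluated at the local minimizer. Let $A_i$ and $P_i$ be these two terms, scaled on both sides by $\operatorname{diag}(\sqrt{w_j})$. Theorem 4.3 gives the first bound.

For a unit vector $e$, the profile $c_j=\|C_j^\top e\|/\sqrt\mu$ lies in $\mathcal C$ by Assumption 4.1. Hence
$$\sum_{j\in S}w_j\|C_j^\top e\|^2\le\mu\beta_S.\tag{4}$$
Together with $0\prec(\nabla^2_{\phi_i\phi_i}f_i)^{-1}\preceq I/\mu$, this gives the second bound. ∎

Inequality (1) follows from (4), Jensen's inequality, and the fact that $\phi_i$ is within $\|\nabla_{\phi_i}f_i\|/\mu$ of the local minimizer.

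At any point, the $j$-th block row of (3) has norm at most $L_j\sqrt{1+\kappa}$. Suppose $(1+\kappa)\sum_j\eta_j^2L_j^2\le1/4$, as the conditions of Lyu et al. ensure, and let $D=\operatorname{diag}(1/\eta_j)$. Then $D^{-1}$ times (3) has norm at most $1/2$, so (3) is $\succeq-D/2$. Their subproblem is therefore strongly convex.

**Lemma A.2.**

*(a) Every $c\in\mathcal C$ satisfies $p(c)\le\sqrt\kappa$ and $\|c\|_w^2\le\gamma\max\{1,p(c)\}$.*

*(b) We have $\sqrt n\gamma\le\Gamma\le n\gamma$ and $\Gamma\le\sqrt{n\beta\gamma}\le\sqrt n\,\kappa^{1/4}\gamma$. If $n\ge\kappa$, then $\Gamma=\sqrt{n\beta\gamma}$.*

*(c) We have $W\le\alpha\le\sqrt{2\pi}\,W$ and $\gamma\le\alpha\le(\sum_jw_j^2L_j^2)^{1/2}$.*

*Proof.* (a) The first claim follows from the definition of $\mathcal C$. For the second, note that $c/\sqrt{\max\{1,p(c)\}}\in\mathcal A\cap\mathcal C$.

(b) A profile attaining $\gamma$ has $\Gamma(c)=\sqrt n\gamma$. By (a), the first term of $\Gamma(c)$ is at most $n\gamma$ when $p(c)\ge1$, and the second is at most $\sqrt n\gamma$ when $p(c)\le1$. The second term is always at most $\sqrt{n\beta\gamma}$, and (a) gives $\beta\le\sqrt\kappa\gamma$. If $n\ge\kappa$ and $c$ attains $\beta$, the first term is at least $\sqrt n\beta\ge\sqrt{n\beta\gamma}$.

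(c) For a nonempty level set $S=\{j:w_j\ge t\}$, take $a_j=L_j/\sqrt{L(S)}$ on $S$ and zero elsewhere. Then $p(a)=1$ and $\|a\|_w^2\ge tL(S)$, so $W\le\alpha$.

For $a\in\mathcal A$, apply Theorem 4.3 to $aa^\top$ with $x_j=w_ja_j$. This gives $\|a\|_w^2\le\sqrt{2\pi}W$. Finally, $\|a\|_w^2\le\sum_jw_jL_ja_j/\|a\|$, and Cauchy–Schwarz gives the last claim. ∎

## B Proofs for Section 4 (Analysis)

### B.1 The Weak-Type Inequality

*Proof of Theorem 4.3.* Let $\omega_{jk}=w_j^2/(w_j^2+w_k^2)$, so that $\omega_{jk}+\omega_{kj}=1$. By symmetry of $A$, the row bounds and Cauchy–Schwarz,
$$\begin{aligned}|x^\top Ax|&=2\Big|\sum_j\Big\langle x_j,\sum_kA_{jk}\,\omega_{jk}x_k\Big\rangle\Big|\le2\sum_jL_j\|x_j\|\Big(\sum_k\omega_{jk}^2\|x_k\|^2\Big)^{1/2}\\&\le2\Big(\sum_j\frac{\|x_j\|^2}{w_j}\Big)^{1/2}\Big(\sum_k\|x_k\|^2\sum_jL_j^2w_j\omega_{jk}^2\Big)^{1/2}.\end{aligned}$$
Fix $k$. The function $g(t)=t^5/(t^2+w_k^2)^2$ is increasing, and $w_j\omega_{jk}^2=g(w_j)$. Using the definition of $W$ and integrating by parts,
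$$\sum_jL_j^2g(w_j)=\int_0^\infty g'(t)\,L(\{j:w_j\ge t\})^2dt\le W^2\int_0^\infty\frac{g'(t)}{t^2}dt=2W^2\int_0^\infty\frac{t^2\,dt}{(t^2+w_k^2)^2}=\frac{\pi W^2}{2w_k}.$$
This proves the inequality.

For sharpness, index scalar blocks by $m<j\le m+B$. Take $w_j=j^{-1/2}$ and $A_{jk}=(jk)^{1/4}/(j+k)$. A unimodal function summed over the integers is at most its integral plus its maximum, so
$$\sum_kA_{jk}^2\le\int_0^\infty\frac{\sqrt{jt}}{(j+t)^2}dt+\frac1m=\frac\pi2+\frac1m .$$
Take every $L_j$ equal to the square root of this bound. Then $W\le(\pi/2+1/m)^{1/2}$.

Let $x_j=j^{-3/4}$, so that $\sum_jx_j^2/w_j=\sum_j1/j$. Comparison with $\int_0^\infty t^{-1/2}(j+t)^{-1}dt=\pi/\sqrt j$ gives
$$x^\top Ax=\sum_{j,k}\frac{(jk)^{-1/2}}{j+k}\ge\sum_j\frac1{\sqrt j}\Big(\frac\pi{\sqrt j}-\frac{2\sqrt{m+1}}j-\frac2{\sqrt{m+B}}\Big)\ge\pi\sum_j\frac1j-O(1).$$
Letting $B\to\infty$ and then $m\to\infty$ shows that the constant is at least $\pi/\sqrt{\pi/2}=\sqrt{2\pi}$. ∎

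### B.2 Lower Bound Analysis

**The chain.** Fix integers $T,q\ge1$ and a number $r\in[n^{-1/2},1]$. Put $\theta=1/(nr)$, so that $1/n\le\theta\le1$.

The global variables are $x$ and $y=(y_1,\dots,y_n)$, and the local variable is $\psi=(u,v)$. Each of $x,y_k,u,v$ is a $T\times q$ array. The instance is determined by secret indices $\pi_t,\pi_{t,k}\in[q]$, for $t\in[T]$ and $k\in[n]$. We abbreviate the secret entries as
$$x_t=x[t,\pi_t],\qquad u_t=u[t,\pi_t],\qquad y_{k,t}=y_k[t,\pi_{t,k}].$$
In the function belonging to sample $i$, we also write $v_t=v[t,\pi_{t,i}]$.

Fix two smooth functions:

- The gate $G$ is nondecreasing, equals $0$ on $(-\infty,2/3]$, and equals $1$ on $[3/4,\infty)$.
- The function $\sigma$ is odd, equals the identity on $[-2,2]$, satisfies $0\le\sigma'\le1$, and has $\sigma'=0$ outside $[-3,3]$.

Let $Y_0=1$ and $Y_t=\frac1n\sum_kG(y_{k,t}/r)$. Define
$$\ell_i=\sum_{t=1}^T\Big[r\,G(Y_{t-1})\big(3+\sigma(u_t)\big)+G(u_t)\sigma(v_t)-\frac\delta2G(u_t)^2\Big],\qquad\chi=1-G\Big(\frac{\|(u,v,y)\|^2}{R^2}\Big),$$
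$$H_i(\psi;x,y)=\frac12\|u-x\|^2+\frac12\|v-y_i\|^2+\Big(\frac{\|y\|^2}{2n}-\frac{\|y_i\|^2}2\Big)+\frac\delta8\big(r\|x\|^2+\theta\|y\|^2\big)-\delta\chi\ell_i .$$
Here $\delta\le1/4$ is a small absolute constant, and $R$ is a sufficiently large absolute multiple of $nT/\delta$. In particular, $R$ does not depend on $q$. The third term of $H_i$ averages to zero over $i$.

Let $\bar H_i=\min_\psi H_i$ and $\bar H=\frac1n\sum_i\bar H_i$. We first derive the theorem from Lemmas B.1–B.4, which follow.

*Proof of Theorem 4.4(i).* Given profiles $a$ and $c$, split each block as $\lambda_j=(\lambda_j',\lambda_j'')$ and set
$$x=\frac1s\sum_ja_j\lambda_j',\qquad y=\frac1s\sum_jc_j\lambda_j''.$$
The scale $s>0$ is chosen below. Let $\rho$ be a small absolute constant. We use two families of problems.

**Family I (for the term $\Gamma$).** If $L_\phi<4\mu$, then $\Gamma\le2\sqrt n\alpha$ by Lemma A.2, and this family is not needed. So assume $L_\phi\ge4\mu$.

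Let $a\in\mathcal A\cap\mathcal C$ attain $\gamma$, and let $c\in\mathcal C$ attain $\Gamma$. The first term of $\Gamma(c)$ is scale-invariant, so we may shrink $c$ until $\sqrt{n\gamma}\|c\|_w=\Gamma$. Put $r=\Gamma/(n\gamma)$, which lies in $[n^{-1/2},1]$ by Lemma A.2. Then
$$\|c\|_w^2=nr^2\|a\|_w^2,\qquad p(c)\le n\|c\|_w^2/\Gamma=1/\theta.$$
Define $f_i(\phi_i,\lambda)=\rho s^2H_i(\sqrt{2\mu/\rho}\,\phi_i/s;\,x,y)$. Lemma B.1 gives the following bounds.

- The local Hessian satisfies $\mu I\preceq\nabla^2_{\phi_i\phi_i}f_i\preceq3\mu I$.
- The mixed Hessian has norm $O(\sqrt{\rho\mu})(\|a\|+\|c\|)=O(\sqrt\rho)L_\phi$.
- The $j$-th block of the mixed Hessian has norm $O(\sqrt{\rho\mu})(a_j+c_j)=O(\sqrt\rho)L_j$.
- The $j$-th block row of $\nabla^2_{\lambda\lambda}f_i$ has norm $O(\rho)(a_j\|a\|+\theta c_j\|c\|)=O(\rho)L_j$.

Since $3\mu\le3L_\phi/4$, both assumptions hold for small $\rho$.

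**Family II (for the term $\sqrt n\alpha$).** Let $a=c\in\mathcal A$ attain $\alpha$, and put $r=n^{-1/2}$. Again $\|c\|_w^2=nr^2\|a\|_w^2$. Define $f_i=\frac\mu2\|\phi_i\|^2+\rho s^2\bar H_i(x,y)$. By Lemma B.1 and the Schur complement formula, $\|\nabla^2\bar H_i\|=O(1)$. So the $j$-th block row of $\nabla^2f_i$ has norm $O(\rho)a_j\|a\|\le L_j$, and both assumptions hold.

**Calibration.** In both families $F=\rho s^2\bar H(x,y)$. Therefore
$$\|\nabla F\|_w^2=\rho^2s^2\|a\|_w^2\big(\|\nabla_x\bar H\|^2+nr^2\|\nabla_y\bar H\|^2\big).$$
With $c_1$ from Lemma B.3, choose
$$s=\frac{\varepsilon}{\rho c_1r\|a\|_w},\qquad T_*=\frac{\rho c_1^2r\|a\|_w^2\Delta}{2\varepsilon^2},\qquad T=\lfloor T_*\rfloor .$$
Suppose $T\ge1$. By Lemma B.2, the initial gap is at most $2\rho s^2rT\le\Delta$. By Lemma B.3, no point with $Y_T\le1/2$ or $\|y\|>R$ is $\varepsilon$-stationary. Lemma B.4 then forces $N>T\lfloor n/2\rfloor\ge nT_*/6$.

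**The bound $N\ge n/3$.** Let $a$ attain $\alpha$, take scalar blocks, and put $x=\sum_ja_j\lambda_j$. For a uniform index $i_0$ and a uniform sign, define
$$f_i=\frac\mu2\phi_i^2+\frac12x^2\mp n\sqrt{2\Delta}\,\mathbf 1\{i=i_0\}\,x .$$
The assumptions hold, the gap is $\Delta$, and $\|\nabla F\|_w^2=\alpha(x\mp\sqrt{2\Delta})^2$. Since $\varepsilon^2\le\alpha\Delta$, no point is $\varepsilon$-stationary for both signs.

Until the algorithm visits $i_0$, it behaves as on the problem without the linear term. It thus visits $i_0$ with probability at most $N/n$, and succeeds with probability at most $\frac12+\frac N{2n}$. Hence $N\ge n/3$.

In particular, $N\ge nT_*/6$ also holds when $T=0$. Finally, $nr\|a\|_w^2$ equals $\Gamma$ in Family I and $\sqrt n\alpha$ in Family II. The three bounds together prove the claim. ∎

**Lemma B.1 (Curvature).** *Everywhere, $\frac12I\preceq\nabla^2_{\psi\psi}H_i\preceq\frac32I$, $\nabla^2_{xy}H_i=0$ and $\|\nabla^2_{yy}H_i\|=O(\theta)$. All other Hessian blocks have norm $O(1)$.*

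*Proof.* The $t$-th summand of $\ell_i$ depends only on $u_t$, $v_t$ and $(y_{k,t-1})_k$. These groups of variables are disjoint for different $t$, so it suffices to bound one summand.

Both $\|\nabla Y_t\|^2$ and $\|\nabla^2Y_t\|$ are $O(1/(nr^2))$. Hence the $\psi\psi$, $\psi y$ and $yy$ blocks of $\nabla^2\ell_i$ have norms $O(1)$, $O(n^{-1/2})$ and $O(\theta)$, respectively.

Next, $|\ell_i|=O(T)$, $\|\nabla\ell_i\|=O(\sqrt T)$, $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$. So the derivatives of $\chi$ contribute only $O(1/n)=O(\theta)$ to $\nabla^2(\chi\ell_i)$.

The quadratic part of $H_i$ has $\psi\psi$ block $I$ and $yy$ block $(1/n+\delta\theta/4)I$. No term couples $x$ to $y$. Taking $\delta$ small finishes the proof. ∎

**Lemma B.2 (Initial gap).** $\bar H(0)-\inf\bar H\le2rT$.

*Proof.* Taking $\psi=0$ shows that $\bar H(0)\le0$. Since $|\sigma(v_t)|\le|y_{i,t}|+|v_t-y_{i,t}|$, Young's inequality gives
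$$\delta\chi\Big[G(u_t)\sigma(v_t)-\frac\delta2G(u_t)^2\Big]\le\delta|y_{i,t}|+\frac12(v_t-y_{i,t})^2 .$$
The last term is absorbed by $\frac12\|v-y_i\|^2$. Averaging over $i$,
$$\bar H\ge-6\delta rT+\frac\delta n\sum_{i,t}\Big(\frac{y_{i,t}^2}{8r}-|y_{i,t}|\Big)\ge-8\delta rT\ge-2rT.\qquad∎$$

**Lemma B.3 (Large gradient).** *There is an absolute constant $c_1>0$ with the following property. If $Y_T\le1/2$ or $\|y\|>R$, then $\|\nabla_x\bar H\|>c_1r$ or $\|\nabla_y\bar H\|>c_1/\sqrt n$.*

*Proof.* Let $G_1=\sup G'$ and $c_1=\delta/(16+64G_1)$. Suppose that $\|\nabla_x\bar H\|\le c_1r$ and $\|\nabla_y\bar H\|\le c_1/\sqrt n$. We show that $\|y\|\le R$ and $Y_T\ge3/4$.

*Step 1: the cutoff is inactive.* The minimizer $\psi_i$ of $H_i$ satisfies $\psi_i-(x,y_i)=\delta\nabla_\psi(\chi\ell_i)$, which has norm $O(\sqrt T)$. By the envelope theorem, $\nabla\bar H$ is within $O(\sqrt T)$ of $\frac\delta4(rx,\theta y)$. Since $r,\theta\ge1/n$, the choice of $R$ forces $\|(x,y)\|\le R/4$. Then $\|(\psi_i,y)\|\le R/2$, so $\chi=1$ near every minimizer.

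*Step 2: bounds on the partial derivatives.* Write $u_{i,t}$ and $v_{i,t}$ for the secret entries of $\psi_i$. The optimality conditions read
$$\begin{aligned}v_{i,t}-y_{i,t}&=\delta G(u_{i,t})\sigma'(v_{i,t})\in[0,\delta],\\u_{i,t}-x_t&=\delta rG(Y_{t-1})\sigma'(u_{i,t})+\delta G'(u_{i,t})\big(\sigma(v_{i,t})-\delta G(u_{i,t})\big).\end{aligned}$$
For small $\delta$, the second gives $|u_{i,t}-x_t|\le1/4$.

Let $y^-=\max\{-y,0\}$. We claim that $\sigma(v_{i,t})-\delta G(u_{i,t})\ge-2y_{i,t}^-$. The left side equals $y_{i,t}$ if $|y_{i,t}|\le1$. It is at least $1-\delta$ if $y_{i,t}>1$, and at least $y_{i,t}-\delta$ if $y_{i,t}<-1$. This proves the claim.

Since $\ell_i$ is nondecreasing in every $y_{k,t}$, the envelope theorem now yields
$$\frac{\partial\bar H}{\partial y_{k,t}}\le\frac\delta n\Big[\frac{y_{k,t}}{4r}-G(u_{k,t})\sigma'(v_{k,t})\Big],\tag{5}$$
$$\frac{\partial\bar H}{\partial x_t}\le\delta r\Big[\frac{x_t}4-\frac{G(Y_{t-1})}n\sum_i\sigma'(u_{i,t})\Big]+\frac{2\delta G_1}n\sum_iy_{i,t}^- .\tag{6}$$
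By Cauchy–Schwarz, $\sum_k|\partial\bar H/\partial y_{k,t}|\le c_1$ for each $t$. With (5), this gives $\frac1n\sum_ky_{k,t}^-\le4rc_1/\delta$. So the last term of (6) is at most $8G_1c_1r$.

*Step 3: every link is open.* We show by induction that $Y_t\ge3/4$. This holds for $t=0$. Assume it for $t-1$, so that $G(Y_{t-1})=1$.

If $|x_t|\le1$, then $\sigma'(u_{i,t})=1$ for all $i$, and the bracket in (6) is at most $-3/4$. If $x_t<-1$, the bracket is at most $-1/4$. In either case
$$\partial\bar H/\partial x_t\le-\delta r/4+8G_1c_1r<-c_1r,$$
which is a contradiction. So $x_t>1$, and $G(u_{k,t})=1$ for all $k$.

If $|y_{k,t}|\le r$, then $\sigma'(v_{k,t})=1$, and the bracket in (5) is at most $-3/4$. If $y_{k,t}<-r$, it is at most $-1/4$. Thus at most $4nc_1/\delta\le n/4$ indices $k$ have $y_{k,t}\le r$. Hence $Y_t\ge3/4$. ∎

**Lemma B.4 (Slow discovery).** *In either family, let $q$ be sufficiently large and draw the secret indices independently and uniformly. Then an algorithm with $N\le T\lfloor n/2\rfloor$ visits outputs a point with $Y_T\le1/2$ or $\|y\|>R$ with probability at least $9/10$.*

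*Proof.* Condition on the algorithm's random seed. In both families, the answer to a call is determined by one point $(\psi,\lambda)$, together with the value and gradient of $H_i$ there. The point is of one of three kinds.

- It is supplied by the algorithm.
- The algorithm supplies $\lambda$, and $\psi$ minimizes $H_i$.
- It jointly minimizes $\rho s^2H_i$ plus a known quadratic in $\lambda$.

In the last two cases, the function being minimized is coercive and has exactly one stationary point. For the third call in Family II, this holds because $H_i$ is strongly convex in $\psi$ and the subproblem left after eliminating $\psi$ is strongly convex.

*The simulation.* Split the visits into rounds $\tau=1,\dots,T$ of length $\lfloor n/2\rfloor$. At the start of round $\tau$, reveal $\pi_\tau$ and all $\pi_{t,k}$ with $t<\tau$. When sample $i$ is visited in that round, reveal $\pi_{\tau,i}$.

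Answer each call using $H_i^\tau$, defined by keeping only the summands $t\le\tau$ of $\ell_i$. This function depends only on revealed indices. When a minimizer is needed, use the lexicographically first global minimizer, or a fixed default if the function is not coercive. Since $H_i-H_i^\tau$ is bounded, truncation does not affect coercivity. Treat the final output as one more point, with $\psi=0$.

*Lucky points.* Call a simulated point *lucky* if $\|(u,v,y)\|\le R$ and some unrevealed secret entry of $u$ or $y$ is at least $r/2$. A point of norm at most $R$ has at most $4R^2/r^2$ entries that large.

Given the revealed indices, the point is fixed and the other indices are still independent and uniform. So each point is lucky with probability at most $4R^2/(r^2q)$. For $q\ge40R^2(m_0N+1)/r^2$, with probability at least $9/10$ no point is lucky.

*Agreement with the true run.* Consider a point in round $\tau$ that is not lucky. If $\|(u,v,y)\|>R$, then $\chi=0$ nearby. Otherwise $u_t<1/2$ for $t>\tau$, and $Y_t\le1/2$ for $t\ge\tau$. Then all summands of $\ell_i$ with $t>\tau$ vanish nearby.

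In both cases $H_i=H_i^\tau$ in a neighborhood of the point. Values and gradients therefore agree. A simulated minimizer is stationary for the true subproblem, so it is the true minimizer.

By induction on the calls, the two runs coincide when no point is lucky. At the end, at most $n/2$ of the indices $\pi_{T,k}$ have been revealed. Since the output is not lucky, it has $\|y\|>R$ or $Y_T\le1/2$. ∎

### B.3 Upper Bound Analysis

We work in the coordinates $z$, and first run Algorithm 1 without its stopping test. For a state $(z,g)$, let $d$ be the direction that a sample step would use. Define
$$e=g-\nabla_JF(z),\qquad\Phi(g)=\max\{\|g_M\|^2-\varepsilon^2/4,\ 0\},$$
$$V=F(z)-\inf F+nh\big(\|e\|^2-bh\,\Phi(g)\big),\qquad b=\frac{4\Gamma^2}{n\gamma}\le4\Gamma,$$
$$\Xi=\tfrac12\|\nabla_UF(z)\|^2+\tfrac12\|e\|^2+\tfrac1{16}\|d\|^2 .$$
A superscript $+$ denotes the next state.

*Proof of Theorem 4.4(ii).* Initially $e=0$, so $V\le\Delta$. Telescoping Lemma B.6 gives $\sum_t\mathbb E\,\Xi_t\le\Delta/h$.

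Suppose $\|\nabla F(z)\|>\varepsilon$. If $\|g_M\|>\varepsilon/2$, then $\Xi\ge\varepsilon^2/64$. Otherwise $\|\nabla_UF\|+\|e\|+\|d\|>\varepsilon/2$, and Cauchy–Schwarz gives $\Xi\ge\varepsilon^2/80$. So the expected number of iterations that start at a point that is not $\varepsilon$-stationary is at most $8000Q\Delta/\varepsilon^2$.

Every other iteration triggers the stopping test with conditional probability $1/n$. In expectation, at most $n$ of these are executed. Each iteration costs at most $3$ visits in conditional expectation, and the initialization costs $n$. The bound follows. ∎

**Lemma B.5 (The three tiers).** *The matrices of Lemma A.1 satisfy*
$$\|A_i\|\le3\alpha,\quad\|(A_i)_{UU}\|\le\frac{12\Gamma}n,\quad\|(A_i)_{MM}\|\le12\gamma,\quad(P_i)_{XX}\preceq4\gamma I,\quad(P_i)_{JJ}\preceq bI .$$

*Proof.* The first bound follows from $W\le\alpha$.

For $\zeta>0$, let $S$ be the union of the classes with score at most $\zeta$. For $t\in[2^k,2^{k+1})$,
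$$t\,L(\{j\in S:w_j\ge t\})\le2^{k+1}\zeta\Big(\sum_{l\ge k}4^{-l}\Big)^{1/2}=\frac{4\zeta}{\sqrt3}.$$
Hence $\sqrt{2\pi}W_S\le6\zeta$. Taking $\zeta=2\Gamma/n$ and $\zeta=2\gamma$ gives the second and third bounds.

We next show that
$$\beta_{S^c}\le4\max\{\|c\|_w^2:\ c\in\mathcal C,\ \|c\|_w^2\ge\zeta p(c)\}.\tag{7}$$
For $c\in\mathcal C$ supported on $S^c$, put $m_k=\|c_{I_k}\|^2$. Then
$$\|c\|_w^2\le2\sum_k2^km_k,\qquad0\le m_k\le L(I_k)^2/\mu,\qquad\sum_km_k\le L_\phi^2/\mu .$$
Over this polytope, $\sum_k2^km_k$ is maximized at a vertex. At a vertex, all but at most one $m_k$ are zero or at their upper bound.

The full classes and the exceptional class define two profiles in $\mathcal C$, whose squared $w$-norms add up to at least this maximum. Each has the form $c_j=sL_j$ on a union $S'$ of classes with score above $\zeta$, and is zero elsewhere. For such a profile,
$$\|c\|_w^2\ge s^2\sum_{I_k\subseteq S'}2^kL(I_k)^2\ge\zeta s^2L(S')=\zeta p(c).$$
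This proves (7).

Take $\zeta=2\gamma$. By Lemma A.2(a), a profile on the right of (7) has $p(c)\le1$, and so $\|c\|_w^2\le\gamma$. Thus $\beta_X\le4\gamma$.

Take $\zeta=2\Gamma/n$. For a nonzero profile on the right of (7), the first term of $\Gamma(c)$ exceeds $\Gamma$. The second term must then be at most $\Gamma$, so $\|c\|_w^2\le\Gamma^2/(n\gamma)$. Thus $\beta_J\le b$. ∎

**Lemma B.6 (Descent).** *We have $V\ge0$ and, conditionally on the current state, $\mathbb EV^+\le V-h\,\Xi$.*

*Proof.* Since $P_i\succeq0$, the bounds on $A_i$ in Lemma B.5 are upper bounds on the curvature of $F$. In particular $\|\nabla_MF\|^2\le24\gamma(F-\inf F)$, so
$$\Phi(g)\le2\|e\|^2+48\gamma(F-\inf F).$$
As $2bh\le1$ and $48nb\gamma h^2=192\Gamma^2h^2\le1$, we get $V\ge0$.

*The objective.* A full step decreases $F$ by at least $\frac{nh}2\|\nabla_UF\|^2$, because $12\Gamma h\le1$. For a sample step, use $\langle\nabla F,d\rangle\ge\frac12\|d\|^2-\frac12\|e\|^2$ and $3\alpha h\le\frac12$. They give
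$$F(z-hd)\le F(z)-\tfrac h4\|d\|^2+\tfrac h2\|e\|^2 .$$
A sample step has probability at least $1/2$, so
$$\mathbb EF^+\le F-\tfrac h2\|\nabla_UF\|^2-\tfrac h8\|d\|^2+\tfrac h2\|e\|^2 .\tag{8}$$

*The increment.* Let $\xi_i=\nabla_JF_i(z-hd)-\nabla_JF_i(z)$. Then $\xi_i=-h((\bar A-\bar P)d)_J$, where $\bar A$ and $\bar P$ are the averages of $A_i$ and $P_i$ along the step. Since $d$ is supported on $J$ and $0\preceq\bar P_{JJ}\preceq bI$,
$$\|\xi_i\|^2\le18\alpha^2h^2\|d\|^2+2bh^2\langle d,\bar Pd\rangle .$$
We claim that
$$\langle d,\bar Pd\rangle\le12\gamma\|d\|^2+\frac{\Phi(g+\xi_i)-\Phi(g)}{2h}.\tag{9}$$
If $\|g_M\|\le\varepsilon/2$, then $d=g_X$ and $\Phi(g)=0$, so (9) follows from $\bar P_{XX}\preceq4\gamma I$.

Otherwise $d=g_M$, and $\langle d,\bar Pd\rangle=\langle d,\bar Ad\rangle+\langle g_M,\xi_i\rangle/h$. The first term is at most $12\gamma\|d\|^2$. For the second,
$$2\langle g_M,\xi_i\rangle\le\|(g+\xi_i)_M\|^2-\|g_M\|^2\le\Phi(g+\xi_i)-\Phi(g).$$
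This proves (9). Consequently,
$$\|\xi_i\|^2\le h^2(18\alpha^2+24b\gamma)\|d\|^2+bh\big(\Phi(g+\xi_i)-\Phi(g)\big).\tag{10}$$

*The estimation error.* A full step resets $e$ to zero, and a sample step adds the centered vector $\xi_i-\mathbb E_i\xi_i$. Thus
$$\mathbb E\|e^+\|^2\le(1-\tfrac1n)\big(\|e\|^2+\mathbb E_i\|\xi_i\|^2\big).$$
Since $\Phi\ge0$ after a full step, and $\Phi(g)\le\|d\|^2$ always,
$$(1-\tfrac1n)\,\mathbb E_i\big[\Phi(g+\xi_i)-\Phi(g)\big]\le\mathbb E\Phi^+-\Phi+\tfrac1n\|d\|^2 .$$
The choice $h=1/(100Q)$ gives
$$nh^2(18\alpha^2+24b\gamma)+bh\le(18n\alpha^2+96\Gamma^2)h^2+4\Gamma h\le\tfrac1{16}.$$
Combining the last three displays with (10),
$$\mathbb E\big[\|e^+\|^2-bh\Phi^+\big]\le\|e\|^2-bh\Phi-\frac{\|e\|^2}n+\frac{\|d\|^2}{16n}.$$
Multiplying by $nh$ and adding (8) proves the lemma. ∎

### B.4 The Price of Coupling

*Proof of Theorem 4.5.* The converse is (2). For the upper bound, let $Q_0=\max\{Q_S,Q_{S^c}\}$.

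Restricting a profile to a subset of blocks does not increase $p$. Hence $\alpha\le\alpha_S+\alpha_{S^c}$, and $\sqrt n\gamma\le\sqrt n\alpha\le2Q_0$.

Take a profile attaining $\Gamma$. Let $c$ be its restriction to the side with the larger $w$-norm, say $S$. Then $\Gamma\le2\Gamma(c)$. Write $p=p(c)$.

If $p\le1$, then $\Gamma(c)\le\sqrt n\gamma\le2Q_0$. If $p>1$, then Lemma A.2(a), applied to the blocks in $S$, gives $\gamma_S\ge\|c\|_w^2/p$. Therefore
$$Q_0\ge\Gamma_S\ge\min\Big\{\frac np,\sqrt{\frac np}\Big\}\,\|c\|_w^2 .$$
If $p\ge n$, this gives $\Gamma(c)\le Q_0$. Otherwise $\|c\|_w^2\le Q_0\sqrt{p/n}$. Substituting into both terms of $\Gamma(c)$, and using $p\le\sqrt\kappa$,
$$\Gamma(c)\le\sqrt2\,Q_0\min\{(n/p)^{1/2},\ p^{1/4}\}\le\sqrt2\,Q_0\min\{n^{1/6},\kappa^{1/8}\}.$$
In every case, $Q\le2Q_0+2\Gamma(c)\le6Q_0\min\{\kappa^{1/8},n^{1/6}\}$. ∎
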